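# Storage, Passes, and Accuracy in the Identification of Nonlinear Composite Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The paper determines, up to logarithmic factors, how accurately a nonlinearity in a composite dynamic system can be recovered from $n$ observations by an algorithm that keeps $B\le n$ bits and reads the record $r$ times. The input is iid uniform and the measurement noise is white Gaussian with variance $\sigma^2\in[0,1]$. The characteristics are centered and Hölder of order $\alpha\le1$, and the contribution of lag $j$ decays as $j^{-\gamma}$, $\gamma>1/2$. The minimax integrated squared error is $B^{-2\alpha}+(v/n)^{2\alpha/(2\alpha+1)}$, where $v$ is the minimum of $(K/\bar B)(\sigma^2+K^{1-2\gamma})$ over $\bar B\le K\le n$ and $\bar B=\min(rB,n)$. The lower bound holds even for one fixed dynamics known in advance. The upper bound is attained by a subband Haar algorithm that knows only $\alpha,\gamma,\sigma$. For a class of step characteristics with long FIR dynamics and fixed noise level, the ordinary Haar estimate is shown to be optimal, including the constant, among algorithms with small $rB$.**

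***Index Terms*—Composite nonlinear systems, Fisher information, Haar multiresolution, limited storage, minimax rates, recursive identification, subband algorithms.**

## I. Introduction

Many block-oriented nonlinear systems admit the description

$$Y_t=\mu(X_t)+\xi_t+\sigma\varepsilon_t,\qquad \xi_t=\sum_{j\ge1}f_j(X_{t-j}),\tag{1.1}$$

where $\mu$ is the characteristic of interest and the "system noise" $\xi_t$ carries the history of the input. Pawlak and Hasiewicz [1] showed that (1.1) covers cascade, parallel and several other connections, and they recovered $\mu$ by a Haar regression estimate; see [2] for later developments.

Their algorithm has two notable features. It does not model $\xi_t$, so its variance is proportional to $\sigma^2+\operatorname{var}\xi_t$ [1, (7.11)]. It also stores far fewer numbers than there are observations [1, Sec. X]. Now $\xi_t$ may be much larger than the measurement noise, and the off-line theory of additive models shows that nuisance components can be removed at no first-order cost [3]. One may therefore ask whether the first feature is forced by the second. More generally, how much of the system noise can any algorithm cancel with a given storage?

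For models of fixed finite order, recursive prediction error methods are asymptotically as accurate as off-line ones [4]. Storage lower bounds have been developed mainly for independent observations; see the survey [5]. They include one-pass bounds for parity learning [6], linear regression [7]–[9] and mean estimation [10], and multi-pass bounds for detection and learning [11]–[13]. The cost of storing a finished nonparametric estimate is known [14]. None of these results accounts for the cost of remembering the past of a dynamic system, and we are not aware of a trade-off between storage and accuracy for (1.1).

In this paper we find that trade-off. We assume a uniform iid input, Gaussian noise with $0\le\sigma\le1$, and centered Hölder characteristics of order $\alpha\le1$ whose size decays as $j^{-\gamma}$, $\gamma>1/2$. With $B\le n$ bits and $r$ passes, the minimax error is, up to powers of $\log n$,

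$$\Psi=B^{-2\alpha}+\Big(\frac vn\Big)^{\frac{2\alpha}{2\alpha+1}},\qquad v=\min_{\bar B\le K\le n}\frac K{\bar B}\big(\sigma^2+K^{1-2\gamma}\big),\qquad \bar B=\min(rB,n)\tag{1.2}$$

(Theorems 1 and 3). In words, an algorithm can cancel $K$ lags on a fraction $\bar B/K$ of the data, and nothing better is possible. One might expect $B$ bits to cancel about $B$ lags and no more. For one pass this is right when $\gamma\le1$. For summable dynamics and small noise it is better to discard most of the spectrum and cancel many more lags in a narrow band. Theorem 4 gives exact constants for a class of FIR systems and shows that the variance found in [1] cannot be reduced there with small storage.

The lower bounds rest on an information inequality for multi-pass algorithms under arbitrarily correlated Gaussian noise (Theorem 2). Its proof splits the score over dyadic time scales. Each piece is bounded by Lemma 3, an infinitesimal form of an inequality of Hadar, Liu, Polyanskiy and Shayevitz [15], for which we give a direct proof. We also borrow the use of Fisher information under bit constraints [16] and the rectangle property of protocols [17]. The algorithm draws on subband adaptive filtering [18] and on piecewise polynomial versions of the Haar system [19].

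## II. The Haar System and Algorithms with Limited Storage

Let $\psi_1,\psi_2,\dots$ be the Haar wavelets on $[0,1]$, with level $\ell$ consisting of the indices $2^\ell\le i<2^{\ell+1}$. For a power of two $\rho$, let $P_\rho$ be the projection onto the span of $\{\psi_i:i<\rho\}$. If $\int g=0$ and $|g(x)-g(y)|\le H|x-y|^\alpha$, then

$$\|g-P_\rho g\|\le H\rho^{-\alpha},\qquad\text{and}\qquad \sum_{i<\rho}\psi_i^2\le\rho .\tag{2.1}$$

An *$(r,B)$ algorithm* has a state in $\{0,1\}^B$. It reads $(X_1,Y_1),\dots,(X_n,Y_n)$ in this order $r$ times. After each pair it replaces its state by a measurable function of the state and the pair. This function may depend on the time, the pass, and a random seed independent of the data. The estimate $\hat\mu$ is a function of the final state $W$ and the seed. Computation is not restricted.

All our characteristics satisfy $\|\mu\|\le1$, so estimates are always projected onto the real unit ball of $L_2[0,1]$. Our lower bounds concern Bayes risks, so the seed may be fixed in their proofs.

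We write $k=\lceil\log_2n\rceil$ and $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$, and $[x]_2$ denotes the largest power of two not exceeding $x\ge1$. Entropies are in nats. Unless stated otherwise, the positive constants $c,C$ depend only on $\alpha$ and $\gamma$, and $n$ exceeds such a constant.

## III. Nonlinear Composite Systems

Put $f_0=\mu$ in (1.1). We use the following assumptions.

*Assumption 1:* The inputs $X_t$, $t\in Z$, are iid and uniform on $[0,1]$.

*Assumption 2:* For some $\alpha\in(0,1]$, some $\gamma>1/2$ and all $j\ge0$,

$$\int_0^1f_j=0,\qquad |f_j(x)-f_j(y)|\le(j+1)^{-\gamma}|x-y|^\alpha .$$

*Assumption 3:* The $\varepsilon_t$ are iid $N(0,1)$ and independent of the inputs, and $0\le\sigma\le1$.

Centering $\mu$ removes the additive constant, which the examples of [1, Sec. IV] leave undetermined. The class contains cascade systems, $f_j=h_j\mu$, and parallel systems, $f_j(x)=h_j(x-1/2)$ for $j\ge1$. It also contains the following connection.

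*Example 1 (Rectifier Branch):* The element $\mu$ is in parallel with a full-wave rectifier followed by a linear filter:

$$f_j(x)=h_j\big(|2x-1|-\tfrac12\big),\qquad |h_j|\le\tfrac12(j+1)^{-\gamma},\quad j\ge1 .$$

Let $R(n,B,r)$ be the infimum over $(r,B)$ algorithms of the supremum of $E\|\hat\mu-\mu\|^2$ over the systems satisfying Assumption 2.

Note that $\sigma^2\le v\le\sigma^2+B^{1-2\gamma}\le2$ for $B\le n$. It follows that

$$\Psi\asymp B^{-2\alpha}+(\sigma^2/n)^{2\alpha/(2\alpha+1)}\qquad\text{whenever }\gamma\ge\alpha+\tfrac12 .\tag{3.1}$$

Let $\mathcal H$ be the Hilbert space of sequences $g=(g_j)_{j\ge0}$ of centered complex functions with $\|g\|^2=\sum_j\|g_j\|^2<\infty$. The output of $g$ is $g[t]=\sum_jg_j(X_{t-j})$. Then $E\,g[t]\overline{g'[t]}=\langle g,g'\rangle$ and $Y_t=f[t]+\sigma\varepsilon_t$.

## IV. Identification Algorithms

We first describe a *run*, which works in one frequency band. Its parameters are powers of two $d$ and $M$, an integer $N\ge108k^2d$, and a frequency $\omega$.

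Let $w$ be the $k$-fold convolution of the uniform distribution on $\{0,\dots,M-1\}$. It is supported on $[0,k(M-1)]$, and $\sum w_l=1$, $\sum w_l^2\le1/M$. The filtered output is

$$Y_t^\omega=\sum_lw_l\chi(\omega l)Y_{t-l}=u[t]+\eta_t,\qquad u_j=\chi(\omega j)\sum_{l\ge0}w_{j-l}\chi(-\omega l)f_l ,\tag{4.1}$$

where $\|u\|\le\|f\|$ and $E|\eta_t|^2\le\sigma^2/M$.

Divide the lags into blocks, with block $b$ equal to $\{bM,\dots,bM+M-1\}$. Older blocks receive a coarser Haar resolution:

$$\rho_b^\circ=d/[b+1]_2\quad(0\le b<d),\qquad \rho_b=\rho^\circ_{\max(b-k,0)}\quad(0\le b<d+k).$$

Let $p_e$, $0\le e<\min(k,M)$, be the orthonormal polynomials on $\{0,\dots,M-1\}$, with $p_0=M^{-1/2}$. For $i<\rho_b$, define $\phi_{bei}\in\mathcal H$ to have $j$th component $\chi(\omega j)p_e(j-bM)\psi_i$ on block $b$ and zero elsewhere. These elements are orthonormal. Their span $\mathcal U$ has dimension at most $D=k\sum_b\rho_b\le3k^2d$.

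A run occupies $k+1$ consecutive epochs of $2NM$ observations each. The sampling times of an epoch $\{t_0+1,\dots,t_0+2NM\}$ are $t_0+(N+1)M,\dots,t_0+2NM$. At these times the outputs of elements of $\mathcal U$ involve only inputs from that epoch. Starting from $\hat u=0$, each epoch makes the update

$$\hat u\leftarrow\hat u+\sum_{b,e,i}\Big\{\frac1N\sum_t\big(Y_t^\omega-\hat u[t]\big)\overline{\phi_{bei}[t]}\Big\}\phi_{bei},\tag{4.2}$$

where $t$ ranges over its sampling times. For $i<d$ the run returns $\sqrt M\sum_{b<k}\langle\hat u,\phi_{b0i}\rangle$. By (4.1), this estimates

$$\sqrt M\sum_{b<k}\langle u,\phi_{b0i}\rangle=\langle\mu,\psi_i\rangle+\sum_{0<l<kM}\beta_l\chi(-\omega l)\langle f_l,\psi_i\rangle,\qquad\beta_l=\sum_{j<kM}w_{j-l}\in[0,1].\tag{4.3}$$

A single band therefore confounds $\mu$ with the other lags. The full algorithm separates them by averaging over a lattice of frequencies.

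Fix powers of two $q\le\min(r,M)$ and $2^m\le d$, and put $N=\lfloor n/(2k(k+1)M)\rfloor$. Draw $\omega_0$ uniformly from $\{0,1/n,\dots,(n-1)/n\}$. For each level $\ell<m$, let

$$M_\ell=\max(q,2^{\ell-m}M),\qquad Q_\ell=kM/M_\ell ,$$

and cut $Q_\ell$ consecutive segments of length $2(k+1)NM_\ell$ from the record. In pass $a\in\{0,\dots,q-1\}$ and segment $s\in\{0,\dots,Q_\ell-1\}$, execute a run with parameters $d,M_\ell,N$ and frequency

$$\omega=\omega_0+\frac aq+\frac s{qQ_\ell}.\tag{4.4}$$

The level-$\ell$ coefficients of $\hat\mu$ are the averages of the values returned by these $qQ_\ell$ runs. The levels are processed in parallel, and coefficients at levels $\ell\ge m$ are set to zero.

## V. Convergence Analysis

We need two preliminary results, which are proved in the Appendix. For $N$ times $t$ spaced $M$ apart, put

$$F(g,\phi)=N^{-1}\sum_tg[t]\overline{\phi[t]}-\langle g,\phi\rangle .$$

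*Lemma 1:* Let $\{\varphi_i\}$ be real, centered, orthonormal functions with $\sum_i\varphi_i^2\le\rho$. Let $y^1,\dots,y^q$ be orthonormal sequences supported on one block of $M$ lags, and put $\phi_i^a=(y_j^a\varphi_i)_j$. Let $g^a\in\mathcal H$, and let the variables $\eta_t^a$ be independent of the inputs with $E|\eta_t^a|^2\le\sigma_0^2$. Then

$$\sum_iE\Big|\sum_aF(g^a,\phi^a_i)\Big|^2\le\frac{3\rho}N\sum_a\|g^a\|^2,\qquad\sum_iE\Big|\frac1N\sum_{a,t}\eta_t^a\overline{\phi_i^a[t]}\Big|^2\le\frac{\rho q\sigma_0^2}N .$$

*Lemma 2:* Let $u^*$ be the projection of $u$ onto $\mathcal U$. Suppose that $\omega-\omega_0$ is constant and $(d+k)M\le n$. Then

$$E\|u-u^*\|^2\le C\nu(M)/M,\qquad\text{where }\ \nu(M)=\sigma^2+k(dM)^{1-2\gamma}+kd^{-2\alpha}.$$

*Theorem 1:* Let Assumptions 1–3 hold. For all $1\le B\le n$ and $r\ge1$,

$$R(n,B,r)\le C(\log n)^C\,\Psi .$$

*Proof of Theorem 1:* The class shrinks as $\gamma$ grows, so by (3.1) we may assume $\gamma\le3/2$. Let $\Lambda=C_0k^5$ with $C_0$ large. If $B<\Lambda$, the zero estimate suffices. Otherwise let $K$ attain the minimum in (1.2), with $K=\bar B$ if $\gamma\le1$, and take

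$$d=[B/\Lambda]_2,\quad q=[\bar B/B]_2,\quad M=[K/B]_2,\quad 2^m=\big[\min\{d,(n/v)^{1/(2\alpha+1)}\}\big]_2 .\tag{5.1}$$

Then $N\ge108k^2d$, $M/q\le2K/\bar B$, and $K/(4\Lambda)\le dM\le K/\Lambda$.

*One run.* The update (4.2) gives, for each basis element $\phi$,

$$\langle\hat u_{\rm new}-u,\phi\rangle=F(u^*-\hat u,\phi)+F(u-u^*,\phi)+N^{-1}\sum_t\eta_t\overline{\phi[t]} .\tag{5.2}$$

Given $\omega_0$, the element $\hat u$ is independent of the inputs entering the first term. Apply Lemma 1 with $q=1$ to each pair $(b,e)$ and sum. This yields

$$E\|\hat u_{\rm new}-u^*\|^2\le\frac{9D}N\Big(E\|\hat u-u^*\|^2+E\|u-u^*\|^2+\frac{\sigma^2}M\Big).$$

Here $9D/N\le1/4$ and $4^{-k}\le n^{-2}\le\nu(M)/M$. By Lemma 2, after $k$ epochs

$$E\|\hat u-u^*\|^2\le C\nu(M)/M .\tag{5.3}$$

The same bound holds with $M_\ell$ in place of $M$.

*Variance at level $\ell$.* Fix a segment and a block $b<k$. Since $q$ divides $M_\ell$, the $q$ sequences $M_\ell^{-1/2}\chi(\omega j)$ given by (4.4) are orthonormal on that block. Add the last-epoch errors (5.2) for $\phi_{b0i}$ over the $q$ passes. By Lemmas 1 and 2 and (5.3), the second moments of these sums, added over $i$ in level $\ell$, are at most $C2^\ell q\,\nu(M_\ell)/(M_\ell N)$.

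The errors (5.2) have mean zero given $\omega_0$, the measurement noise, and all inputs preceding the epoch. Errors from different segments are therefore orthogonal. Using the Cauchy–Schwarz inequality over $b<k$, we bound the squared stochastic error at level $\ell$ by

$$\frac{Ck^22^\ell\nu(M_\ell)}{qQ_\ell N}\le\frac{Ck^32^\ell M_\ell\nu(M_\ell)}{qn}\le\frac{Ck^32^mM\nu(M)}{qn}.\tag{5.4}$$

The last step uses $\nu(M_\ell)\le(M/M_\ell)^2\nu(M)$ and $M/M_\ell\le2^{m-\ell}$.

*Bias at level $\ell$.* Averaging (4.3) over (4.4) leaves only the lags $l<kM_\ell$ that are multiples of $qQ_\ell$. If $M_\ell=q$, then $qQ_\ell=kM$ and no positive lag remains.

Otherwise $M>q$, which forces $\gamma>1\ge\alpha$, and $Q_\ell\ge2^{m-\ell}$. The phases $\chi(-\omega_0l)$ are orthogonal. By (2.1), the mean squared bias is at most

$$2^{-2\ell\alpha}\sum_{h\ge1}(hqQ_\ell)^{-2\gamma}\le C2^{-2m\alpha}.$$

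Adding the levels and the truncation error, we obtain

$$E\|\hat\mu-\mu\|^2\le Ck2^{-2m\alpha}+\frac{Ck^42^mM\nu(M)}{qn}\le Ck^C\Big(2^{-2m\alpha}+\frac{2^mv}n+d^{-2\alpha}\Big).$$

For the term $d^{-2\alpha}$ we used $2^mM\le dM\le n$. By (5.1), the right side is at most $Ck^C\Psi$.

*Storage.* We have $\phi_{bei}[t]=\chi(\omega bM)\phi_{0ei}[t-bM]$. Each $\phi_{0ei}[t]$ is a running sum over $M$ consecutive inputs. As $\rho_b$ is nonincreasing, it suffices to keep the sums with $i<\rho_b$ for the group of inputs of age $b$. A run also keeps $\hat u$, the sums in (4.2), and at most $k+1$ unfinished sums (4.1). This makes $O(k^2d)$ registers per level and $O(k^3d)$ in all.

Suppose that $\max_t|Y_t|\le n^3$. An epoch applies to $\hat u$ an affine map with coefficients bounded by $n^C$, using at most $n^C$ additions and multiplications. Over $k+1$ epochs, magnitudes and rounding errors grow by a factor of at most $n^{Ck}$. Hence $O(k^2)$ bits per register reproduce the exact estimate to within $n^{-2}$.

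The opposite event has probability $O(n^{-5})$. On it we let the registers saturate, and the loss is at most 4. Both effects are absorbed by $B^{-2\alpha}\ge n^{-2}$. The total storage is $O(k^5d)$ bits, which is at most $B$ when $C_0$ is large. □

## VI. Information Retained in Limited Storage

We turn to bounds that hold for all algorithms. The following fact is proved in the Appendix; compare [15, (10)].

*Lemma 3:* Let $\mathbf c\in[-1,1]^L$ have independent centered coordinates. Let $\Delta\sim N(0,\Gamma)$, with $\Gamma\preceq\mathrm{Id}$, be independent of $\mathbf c$. Suppose that $\mathbf c$ and $\Delta$ are also conditionally independent given a finite-valued variable $\Pi$. Then

$$E\langle E[\mathbf c\mid\Pi],\Delta\rangle^2\le\pi H(\Pi).$$

Let $S_1,\dots,S_n$ be independent finite-valued variables. Let $(U_t,Z_t)_{t\le n}$ be jointly Gaussian and independent of them. The $U_t$ may be degenerate. Consider the model

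$$Y_t=\langle\theta,a_t(S_t,U_t)\rangle+Z_t,\qquad\theta\in R^J,\tag{6.1}$$

where $a_t$ is bounded and $Ea_t(S_t,u)=0$ for every $u$. For a time interval $I$, put $\Sigma_I=\operatorname{cov}(Z_I\mid U_I)$.

*Theorem 2:* In the model (6.1), suppose that $\Sigma_I\succeq\kappa(L)\,\mathrm{Id}$ whenever $|I|\le L$, where $\kappa(L)>0$. Let $\mathcal I(\theta)$ be the Fisher information matrix of the final state of an $(r,B)$ algorithm reading $(S_t,U_t,Y_t)$. Fix $y\in R^J$, put $c_t=\langle y,a_t(S_t,U_t)\rangle$, and assume $|c_t|\le A$. Then, for every $\theta$ and every integer $L_0\ge1$,

$$\sqrt{y^T\mathcal I(\theta)y}\le\Big(\frac{\sum_tEc_t^2}{\kappa(L_0)}\Big)^{1/2}+3A\sum_L\Big(\frac{nrB}{L\,\kappa(2L)}\Big)^{1/2},\tag{6.2}$$

where $L$ ranges over those of $L_0,2L_0,4L_0,\dots$ that are smaller than $n$.

*Proof of Theorem 2:* Partition $\{1,\dots,n\}$ into consecutive intervals of length $L$, the last possibly shorter. Define $z^L\in R^n$ on each interval $I$ by

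$$z^L_I=\Sigma_I^{-1}\big(Z_I-E[Z_I\mid U_I]\big).$$

For $L\ge n$, the sum $T=\sum_tc_tz_t^L$ is the score of the whole record in the direction $y$. Differentiating under the Gaussian integral gives $y^T\mathcal I(\theta)y=E(E[T\mid W])^2$. We decompose

$$T=\sum_tc_tz_t^{L_0}+\sum_LT_L,\qquad T_L=\sum_tc_t\big(z_t^{2L}-z_t^L\big).$$

The terms of the first sum are orthogonal, and $z_t^{L_0}$ is independent of $c_t$ with variance at most $1/\kappa(L_0)$. This gives the first term of (6.2).

Fix $L$ and put $\Delta=z^{2L}-z^L$. Let $I$ be an interval of the partition at scale $L$. Both $z_I^{2L}$ and $z_I^L$ have covariance zero with $U_I$ and covariance $\mathrm{Id}$ with $Z_I$. Hence $\Delta_I$ is a centered Gaussian vector independent of $(U_I,Z_I)$, and

$$\operatorname{cov}\Delta_I\preceq\operatorname{cov}z_I^{2L}\preceq\mathrm{Id}/\kappa(2L).\tag{6.3}$$

Let $\Pi$ be the chronological list of the states at the ends of these intervals, over all passes. Given $(U,Z)$, fixing an initial part of $\Pi$ imposes a separate condition on each $S_I$. The vectors $S_I$ therefore remain independent. The next entry of $\Pi$ changes the conditional law of only one of them, namely the one being read.

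Reveal $\Pi$ entry by entry. The conditional means of $T_L$ form a martingale starting at zero. Its increments at the steps belonging to $I$ add up to $E[\langle c_I,\Delta_I\rangle\mid\Pi,U,Z]$. Martingale increments are orthogonal and $W$ is a function of $\Pi$, so

$$E(E[T_L\mid W])^2\le\sum_IE\big\langle E[c_I\mid\Pi,U,Z],\Delta_I\big\rangle^2 .\tag{6.4}$$

Let $\Pi_I$ consist of the $2r$ states with which the algorithm enters and leaves $I$. The condition imposed on $S_I$ depends only on $\Pi_I$ and $(U_I,Z_I)$. Thus $E[c_I\mid\Pi,U,Z]=E[c_I\mid\Pi_I,U_I,Z_I]$.

Now condition on $(U_I,Z_I)$. The vector $S_I$ is independent of $(S_{I^c},U,Z)$. A given value of $\Pi_I$ occurs exactly when two conditions hold. First, the data inside $I$ carry each entry state to the corresponding exit state. Second, the data outside $I$ carry the initial state, and each exit state but the last, to the next entry state. The first condition concerns only $S_I$ and the second only $(S_{I^c},U,Z)$. So $c_I$ and $\Delta_I$ are conditionally independent given $\Pi_I$.

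By Lemma 3 and (6.3), each term of (6.4) is at most $2\pi(\ln2)A^2rB/\kappa(2L)$. There are at most $2n/L$ terms, and $4\pi\ln2<9$. Minkowski's inequality completes the proof. □

We shall combine Theorem 2 with the van Trees inequality [20], in the following form. Give $\theta$ the product prior on $[-\delta,\delta]^J$ with marginal density $\delta^{-1}\cos^2(\pi x/(2\delta))$. If the law of $W$ is smooth in $\theta$, as it is in (6.1), then

$$E\|\hat\theta-\theta\|^2\ge\frac{J^2}{\sup_\theta\operatorname{tr}\mathcal I(\theta)+J\pi^2/\delta^2}.\tag{6.5}$$

Note that $\operatorname{tr}\mathcal I$ is the average of $y^T\mathcal Iy$ over $y\in\{-1,1\}^J$.

## VII. Optimal Convergence Rates

We need one more lemma, also proved in the Appendix.

*Lemma 4:* Let $\zeta_1,\dots,\zeta_P$, $P\ge3$, be independent symmetric signs. For $L\le P$, put $\mathbf z_s=(\zeta_s,\dots,\zeta_{s+L-1})^T$. If $x\ge\ln P$, then with probability at least $1-e^{-x}$,

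$$\lambda_{\min}\Big(\sum_{s=1}^{P-L+1}\mathbf z_s\mathbf z_s^T\Big)\ge P-C\big(\sqrt{PLx}+Lx\big).$$

*Theorem 3:* Let Assumptions 1–3 hold. There is an impulse response $\{h_j\}$ in Example 1, depending only on $\gamma$, with the following property. For all $1\le B\le n$ and $r\ge1$, every $(r,B)$ algorithm, even one designed for this $\{h_j\}$, satisfies

$$\sup_\mu E\|\hat\mu-\mu\|^2\ge c(\log n)^{-4\gamma-2}\,\Psi .$$

Consequently $c(\log n)^{-C}\Psi\le R(n,B,r)\le C(\log n)^C\Psi$.

*Proof of Theorem 3:* For each power of two $P$, let $h_j=\pm\frac12(2P)^{-\gamma}$ on $P\le j<2P$. By Lemma 4, for large $P$ the $P$ signs can be chosen so that their matrix has smallest eigenvalue at least $P/2$ for $L=\lfloor cP/\ln P\rfloor$. Passing to principal submatrices gives the same bound for all smaller $L$.

Put $S_t=\operatorname{sign}(2X_t-1)$ and $U_t=|2X_t-1|-\frac12$. These variables are independent, $U_t$ is uniform on $[-\frac12,\frac12]$, and $\xi_t=\sum_jh_jU_{t-j}$.

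Divide $[-\frac12,\frac12]$ into $J$ equal intervals. Let $\varphi_i$ be a half-period of a sine of height $\sqrt{2J}$ on the $i$th interval and zero elsewhere. Define

$$\mu_\theta(X_t)=S_t\sum_{i\le J}\theta_i\varphi_i(U_t),\qquad|\theta_i|\le\delta=J^{-\alpha-1/2}/9 .$$

Then $\mu_\theta$ satisfies Assumption 2, and $\theta\mapsto\mu_\theta$ is an isometry.

*The term $B^{-2\alpha}$.* Take $J=3B$ and independent symmetric $\theta_i=\pm\delta$. Pinsker's inequality gives $E(E[\theta_i\mid W])^2\le2\delta^2I(\theta_i;W)$. Also $\sum_iI(\theta_i;W)\le B\ln2$. The Bayes risk is therefore at least

$$\delta^2(3-2\ln2)B\ge cB^{-2\alpha}.\tag{7.1}$$

*Reduction to the model (6.1).* Let $\epsilon=1/(20\sqrt k)$ and let $g$ be the $N(0,\epsilon^2)$ density, so that $\epsilon g\le1$. For $-n^2\le t\le n$, generate $U_t$ in the following way instead. Draw a label $\iota_t\in\{0,1\}$ with $P(\iota_t=1)=\epsilon$. If $\iota_t=1$, draw $U_t$ from $g$. Otherwise draw it from the density proportional to $1-\epsilon g$ on $[-\frac12,\frac12]$. The algorithm receives the input $X_t$ determined by $S_t$ and the value of $U_t$ clipped to that interval.

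The law of each $U_t$ changes by at most $2e^{-50k}$ in total variation. Hence the risk changes by at most $n^{-10}$.

Condition on all labels and on all $U_t$ that were not drawn from $g$. We are then in the model (6.1) with $Z_t=\xi_t+\sigma\varepsilon_t$, and

$$\Sigma_I=\sigma^2\,\mathrm{Id}+\epsilon^2\sum_{s\notin I}\iota_s\mathbf h_s\mathbf h_s^T,\qquad\mathbf h_s=(h_{t-s})_{t\in I}.$$

Here $h_j=0$ for $j\le0$ and $\iota_s=0$ for $s<-n^2$.

We use the matrix Chernoff bound [21]. It states that a sum of independent positive semidefinite $L\times L$ matrices of norm at most $b$, whose mean is at least $a\,\mathrm{Id}$, has smallest eigenvalue below $a/2$ with probability at most $Le^{-a/(8b)}$.

Let $L=|I|$ and let $P$ be the power of two in $[Lk^2,2Lk^2)$. Keep only those $s$ for which all lags $t-s$ lie in $[P,2P)$. After rescaling, the Chernoff bound applies with $b=L$ and $a=\epsilon P/2$. It fails with probability at most $n\exp(-k^{3/2}/320)$. There are at most $n^2$ intervals. So, with probability at least $1/2$ over the labels, Theorem 2 applies with

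$$\kappa(L)=ck^{-4\gamma}\big(\sigma^2+\min(L,n)^{1-2\gamma}\big).$$

*The second term of $\Psi$.* Take $L_0=\bar B$ and $y\in\{-1,1\}^J$, so that $A^2=2J$. The definition of $v$ gives $\kappa(L_0)\ge ck^{-4\gamma}v$. For $\bar B\le L<n$, the choice $K=\min(2L,n)$ gives $L\kappa(2L)\ge ck^{-4\gamma}v\,rB$. The sum in (6.2) has at most $k$ terms, so

$$\operatorname{tr}\mathcal I(\theta)\le CJk^{4\gamma+2}n/v .$$

Apply (6.5) with $J=\lceil(n/v)^{1/(2\alpha+1)}\rceil$. The risk in the original model is at least

$$ck^{-4\gamma-2}(v/n)^{2\alpha/(2\alpha+1)}-n^{-10}.$$

Since the bound (7.1) is at least $cn^{-2}$, averaging the two bounds proves the first claim. The second follows from Theorem 1. □

*Remark 7.1:* The minimum in (1.2) changes character where the dynamics becomes summable:

$$v=\sigma^2+\bar B^{1-2\gamma}\quad(\gamma\le1),\qquad v\asymp\sigma^2+\frac1{\bar B}\big(\sigma^2+n^{1-2\gamma}\big)^{\frac{2\gamma-2}{2\gamma-1}}\quad(\gamma>1).$$

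Bits and passes enter $v$ only through their product.

*Remark 7.2:* Let $\sigma=0$ and $\gamma<\alpha+1/2$, and ignore logarithms. The error at $B=n$ is $n^{-4\alpha\gamma/(2\alpha+1)}$. An estimate of this accuracy can be written down in $n^{2\gamma/(2\alpha+1)}$ bits, yet computing it requires $rB$ of order $n$. A recursive algorithm thus needs about as much storage as the record itself.

For example, $\alpha=1$, $\gamma=5/4$ and $r=1$ give $\Psi=B^{-2}+n^{-1}B^{-2/3}$. This is of order $n^{-5/3}$ at $B=n$. At $B=n^{5/6}$, which suffices to hold an estimate of that accuracy, it is of order $n^{-14/9}$. The rate obtained in [1] is $n^{-2/3}$.

## VIII. Exact Efficiency of the Haar Estimate

For fixed $\sigma>0$ the dynamics does not affect the order of (1.2). When the dynamics is long, it still affects the constant.

Consider the following class in place of Assumption 2. Let $m\ge1$ and $J=2^m-1$. Let $\mu$ lie in the span of $\psi_1,\dots,\psi_J$, with $|\mu|\le1$; these are the centered step characteristics of [1, Remark 7.3]. Let $\lambda$ equal $1$ on the left half and $-1$ on the right half of every dyadic cell of length $2^{-m}$. Let

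$$\xi_t=\sum_{j=1}^ph_j\lambda(X_{t-j}),\qquad\sum_jh_j^2\le\tau^2,$$

with $\{h_j\}$ unknown. Denote the minimax risk of $(r,B)$ algorithms over this class by $R'$.

*Theorem 4:* Let Assumptions 1 and 3 hold with $\sigma,\tau>0$ fixed. Let $m,p,B,r$ depend on $n$, with $2^m\log n=o(n)$ and $p=o(n)$. Let $C$ be a sufficiently large constant.

(a) If $B\ge C2^m\log n$ and $rB\log n=o(p)$, then $R'=(1+o(1))J(\sigma^2+\tau^2)/n$. This risk is attained in one pass by the Haar estimate [1, (5.9)], centered and projected onto the unit ball.

(b) If $B\ge C(p+2^m)\log n$, then $R'=(1+o(1))J\sigma^2/n$ for every $r\ge1$.

*Proof of Theorem 4:* Fix a small $\epsilon>0$. We begin with the lower bound in (a).

Let $S_t$ be the cell containing $X_t$. Condition on the positions of all inputs within their cells, which fixes the independent signs $\lambda(X_t)$. Give the $h_j$ independent $N(0,(1-\epsilon)\tau^2/p)$ priors. Since $p/\log n\to\infty$, the constraint on $\{h_j\}$ fails with probability $o(1/n)$, which is negligible. We are in the model (6.1) with constant $U_t$.

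Choose $L_0$ with $rB=o(L_0)$ and $L_0\log n=o(p)$. Apply Lemma 4 with $x=3\ln n$ to every interval of length at most $L_0$. With probability $1-o(1)$ we may take $\kappa(L_0)=\sigma^2+(1-2\epsilon)\tau^2$, and we take $\kappa(L)=\sigma^2$ for larger $L$.

For $y\in\{-1,1\}^J$ we have $Ec_t^2=J$ and $|c_t|\le3\cdot2^{m/2}$. The sum in (6.2) is geometric, and its contribution is $o(\sqrt{Jn})$. Hence $\operatorname{tr}\mathcal I\le(1+o(1))Jn/\kappa(L_0)$. Apply (6.5) with $\delta=2^{-m/2}/3$ and let $\epsilon\to0$.

For the upper bound in (a), put $Z_t=\xi_t+\sigma\varepsilon_t$ and let $\bar Z$ be its sample mean. Let $N_A$ be the number of inputs in a cell $A$, and let $e_A$ be the error of the average output in that cell. Then

$$N_A(e_A-\bar Z)=\sum_tZ_t\big(\mathbf 1_A(X_t)-2^{-m}\big)-\bar Z\big(N_A-n2^{-m}\big).$$

The sum has orthogonal terms and second moment at most $n(\sigma^2+\tau^2)2^{-m}(1-2^{-m})$. The variable $\bar Z$ is sub-Gaussian with variance parameter at most $(p\tau^2+\sigma^2)/n=o(1)$. By the Cauchy–Schwarz inequality, the last term has second moment $o(n2^{-m})$.

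Except with probability $o(1/n)$, all $N_A$ exceed $(1-\epsilon)n2^{-m}$. The loss of the centered estimate is at most $2^{-m}\sum_A(e_A-\bar Z)^2$. Combining these facts and letting $\epsilon\to0$ proves the bound.

In (b), the lower bound is (6.5) with $h=0$ and $\operatorname{tr}\mathcal I\le Jn/\sigma^2$. For the upper bound, choose $n_1$ with $p+2^m=o(n_1)$ and $n_1=o(n)$. Over the times $p<t\le n_1$, correlate $Y_t$ with $\psi_i(X_t)$ and with $\lambda(X_{t-j})$. By Lemma 1 with $M=1$, the resulting $\hat f$ satisfies $E\|\hat f-f\|^2=o(1)$.

Over the times $t>n_1+p$, correct the coefficients of $\mu$ by correlating $Y_t-\hat f[t]$ with $\psi_i(X_t)$. The error is $F(f-\hat f,\cdot)$ plus a noise term. By Lemma 1, the first part has total second moment $o(J/n)$. The second has total second moment $J\sigma^2/(n-n_1-p)$.

The two algorithms use $O(2^m)$ and $O(p+2^m)$ registers, respectively. They have at most two stages, so the rounding argument of Theorem 1 requires only $O(\log n)$ bits per register. □

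## IX. Concluding Remarks

Under Assumptions 1–3, formula (1.2) describes the joint effect of sample size, noise level, storage and passes, up to logarithmic factors. The lower bound holds with known dynamics and the upper bound with unknown dynamics. In the worst case, therefore, the limit comes from the need to remember past inputs, and learning the dynamics costs at most logarithmic factors more.

The logarithmic factors have not been optimized. The algorithm uses the input law and the values of $\alpha,\gamma,\sigma$, whereas [1] allows an unknown input density. Theorem 1 applies to the cascade and linear parallel subclasses, but we have not proved a matching lower bound within either of them. Smoothness $\alpha>1$ also remains open.

## Appendix

*Proof of Lemma 1:* There are at most $\rho$ functions $\varphi_i$. As $t$ ranges over the sampling times and $j$ over the block, the indices $s=t-j$ are distinct. Write $t(s)$ for the sampling time belonging to $s$. Then

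$$\sum_{a,t}g^a[t]\overline{\phi_i^a[t]}=\sum_{s,s'}\varphi_i(X_s)G_{ss'}(X_{s'}),\qquad G_{ss'}=\sum_a\overline{y^a_{t(s)-s}}\;g^a_{t(s)-s'} .$$

A term with $s\ne s'$ is centered in each of its two variables. It is therefore orthogonal to every other term, except possibly the one with $s$ and $s'$ exchanged. By orthonormality of the $y^a$, these terms contribute, for each $i$, at most

$$2\sum_{s,s'}\|G_{ss'}\|^2=2N\sum_a\|g^a\|^2 .$$

The terms with $s=s'$ are independent. Bessel's inequality gives $\sum_a|y_j^a|^2\le1$. Their variances, added over $i$, are thus at most $\rho\sum_s\|G_{ss}\|^2\le\rho N\sum_a\|g^a\|^2$. This proves the first bound. The second holds because the variables $\phi_i^a[t]$ are orthonormal in $(a,t)$. □

*Proof of Lemma 2:* Let $f_j^\circ=P_{\rho_b^\circ}f_j$ for $j$ in block $b<d$, and let $f_j^\circ=0$ for $j\ge dM$. By (2.1),

$$\|f-f^\circ\|^2\le C(dM)^{1-2\gamma}+Cd^{-2\alpha}\Big(1+M^{1-2\gamma}\sum_{b=1}^db^{2\alpha-2\gamma}\Big)\le C\nu(M).$$

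Let $u^\circ$ be obtained from $f^\circ$ as in (4.1). The phases $\chi(\omega l)$, $0\le l<n$, are orthogonal, so

$$E\|u-u^\circ\|^2=\|f-f^\circ\|^2\sum_lw_l^2\le C\nu(M)/M .$$

It remains to approximate $u^\circ$. It vanishes beyond block $d+k-1$, and on block $b$ its components lie in the range of $P_{\rho_b}$. If $M\le k$, then $u^\circ\in\mathcal U$.

Otherwise put $z_j=\chi(-\omega j)u_j^\circ$ and let $\nabla$ denote the forward difference. Since $\|\nabla^kw\|_1\le(2/M)^k$ and $\|f_l^\circ\|\le1$, we have $\|\nabla^kz_j\|\le(2/M)^k$. On each block, interpolate the first $k$ values of $z$ by a polynomial of degree less than $k$. By Newton's formula, the error at each lag is at most $\binom Mk(2/M)^k\le2^k/k!$. Hence

$$\operatorname{dist}(u^\circ,\mathcal U)^2\le n4^k/(k!)^2\le Cn^{-2}\le C\nu(M)/M .\qquad\square$$

*Proof of Lemma 3:* Adding an independent Gaussian vector to $\Delta$ preserves the hypotheses and cannot decrease the left side. We may therefore assume $\Gamma=\mathrm{Id}$.

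Using fresh randomness, draw signs with conditional means $c_t$ and multiply them by absolute values of independent standard normal variables. The resulting vector $G$ is standard normal. It is independent of $\Delta$, both unconditionally and given $\Pi$, and $E[G\mid\Pi]=\sqrt{2/\pi}\,E[\mathbf c\mid\Pi]$.

Let $C_G$ and $C_\Delta$ be the conditional covariance matrices given $\Pi$. Then

$$L=E\langle G,\Delta\rangle^2=E\langle E[G\mid\Pi],\Delta\rangle^2+E\,\Delta^TC_G\Delta\ge E\langle E[G\mid\Pi],\Delta\rangle^2+E\operatorname{tr}(C_GC_\Delta).$$

Since $x\ge1+\ln x$, we have $\operatorname{tr}(C_GC_\Delta)\ge L+\ln\det C_G+\ln\det C_\Delta$. Gaussian laws maximize entropy for a given covariance, so $E\ln\det C_G\ge-2I(G;\Pi)$, and likewise for $\Delta$. Independence gives $I(G;\Pi)+I(\Delta;\Pi)\le H(\Pi)$. Thus $E\langle E[G\mid\Pi],\Delta\rangle^2\le2H(\Pi)$, which is the claim. □

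*Proof of Lemma 4:* Extend $\zeta$ by zeros. For a unit vector $y\in R^L$ with Fourier transform $\hat y$,

$$\sum_{s\in Z}\langle y,\mathbf z_s\rangle^2=\int_0^1|\hat y(\omega)|^2G(\omega)\,d\omega,\qquad G(\omega)=\sum_{|s-s'|<L}\zeta_s\zeta_{s'}\cos2\pi\omega(s-s').$$

The terms with $s\le0$ add up to at most $\sup_\omega|\sum_{s<L}\zeta_s\chi(\omega s)|^2$. The terms with $s>P-L+1$ are bounded in the same way by the last $L-1$ signs.

The Hanson–Wright inequality [22] states that $|\zeta^TA\zeta-\operatorname{tr}A|\le C(\|A\|_{\rm HS}\sqrt{x'}+\|A\|x')$ except with probability $2e^{-x'}$. The matrix of $G(\omega)$ has trace $P$, squared Hilbert–Schmidt norm at most $2PL$, and operator norm at most $2L$. The two edge forms are positive semidefinite with trace less than $L$.

Apply the inequality to these three forms, with $x'=10x$, at $P^3$ equally spaced frequencies. The total failure probability is at most $6P^3e^{-10x}\le e^{-x}$. All three forms have derivatives $O(P^3)$ in $\omega$, so the bounds extend to every frequency with an additional error $O(1)$. □
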